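# Critical Windows in Switching Diffusion: Fragmentation and Nucleation of the Condensate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian particle redraws its diffusivity at Poisson times from a bounded law with edge exponent $\nu>0$, and is conditioned to reach $x=yt$ at a large time $t$. Guéneau, Schorlepp, Majumdar and Schehr described its fluid, coexistence and saturated phases at fixed $y$, away from the thresholds $y_-\le y_+$. We prove sharp asymptotics for the endpoint density, and limit theorems for the longest runs, when $y=y(t)$ varies arbitrarily in a compact subset of $(0,\infty)$. This includes the thresholds and all their scaling windows, and it reveals a further transition at $\nu=1/2$. At $y=y_+$, one run carries asymptotically the whole displacement if and only if $\nu>1/2$. For $\nu<1/2$, the condensate breaks into Poisson–Dirichlet fragments. For $\nu=1$, a coexistence interval of width of order $1/\log t$ survives. For $\nu\ge2$, we locate the nucleation of the condensate above $y_-$ and show that its probability follows a logistic curve. Throughout the condensed region, we identify in total variation the joint law of the durations and diffusivities of the other runs.

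## 1 Introduction

A rate function shows where a dynamical phase transition takes place, but it does not describe trajectories at the transition. There, competing mechanisms have the same exponential cost, and the outcome depends on prefactors. A condensate may appear abruptly, grow continuously, or form from many pieces of comparable size.

We study this question for switching diffusion, whose phases were analyzed in Refs. [1,2]. All three scenarios occur, depending on the edge exponent of the diffusivity distribution.

### 1.1 The model

We use units in which the switching rate and the largest diffusivity equal one. The position solves $\mathrm dX=\sqrt{2D(t)}\,\mathrm dB$ with $X(0)=0$. At time zero, and at the points of a unit-rate Poisson process, $D$ is drawn from a probability measure $W$ on $[0,1]$. The draws, the Poisson process and $B$ are independent. Our only assumption is that, for some $\nu>0$ and $C_W>0$,
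$$W([1-\epsilon,1])\sim \frac{C_W}{\nu+1}\,\epsilon^{\nu+1},\qquad \epsilon\downarrow0. \tag{1}$$
In particular, $W$ need not have a density.

The *history* up to time $t$ is the list of runs $(D_i,\tau_i)_{i\le N}$, the last run being cut at $t$. Put $A=\sum_iD_i\tau_i$, and let $\mathcal G_v$ be the centered Gaussian density of variance $v$. The endpoint density at $x>0$ is $Z(x,t)=\mathbb E\,\mathcal G_{2A}(x)$.

Conditioning on $X(t)=x$ reweights the history by $\mathcal G_{2A}(x)/Z$. Given the history, the path is then a time-changed Brownian bridge. In particular, the displacement $\Delta x_i$ of run $i$ is Gaussian, with
$$\text{mean }\ xD_i\tau_i/A\qquad\text{and variance at most }\ 2\tau_i. \tag{2}$$
We rank runs by duration, $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$, and write $D_{(i)}$ and $\Delta x_{(i)}$ accordingly.

### 1.2 Earlier work: tilted runs and dynamical phases

We recall the objects of Refs. [1,2]. Let $q_c^2=\int W(\mathrm dD)/(1-D)$. For $0<q\le q_c$, define $s=s(q)\ge0$ and $\Psi$ by
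$$\int V_q\,\mathrm dW=1,\qquad V_q(D)=\frac1{s+q^2(1-D)},\qquad \Psi(q)=s+q^2-1. \tag{3}$$
The tilted law of a run is $P_q=W(\mathrm dD)\,e^{-\tau/V_q}\mathrm d\tau$. We write $\langle\cdot\rangle_q$ for its expectation, $k_q$ for the density of $\tau$, and $\mu_q=\langle\tau\rangle_q\ge1$. Differentiating Eq. (3) gives, for $q<q_c$,
$$\Psi'=2q+\frac2q\Big(s-\frac1{\mu_q}\Big)\in(0,2q],\qquad \Psi''=\frac{\Psi'}q+\frac{4(\langle\tau^2\rangle_q-2\mu_q^2)}{q^2\mu_q^3}\ge\frac{\Psi'}q. \tag{4}$$
We drop the index $q$ when $q=q_c$. The density $k$ is decreasing and at most one, and Eq. (1) implies
$$k(\tau)\sim c_0\tau^{-\nu-1},\qquad c_0=C_W\Gamma(\nu+1)\,q_c^{-2\nu-2}. \tag{5}$$
The thresholds are $y_+=2q_c$ and $y_-=y_+-2/(q_c\mu)$. They coincide for $\nu\le1$, where $\mu=\infty$.

Ref. [2] obtained the rate function. Ref. [1] used saddle-point and singularity expansions to derive the prefactor of $Z$ and the law of the first run, at fixed $y$ inside each phase. It excludes the crossover regions, where its condensed-phase prefactors diverge or vanish.

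Related results exist for other models:

- For a fixed number of independent summands, the onset of condensation is treated in Refs. [3–6]. Ref. [7] studies the critical region of run-and-tumble particles with a fixed number of runs.
- The comparison of the background with a product law, after deletion of the maximum, is taken from Armendáriz and Loulakis [8].
- Berger, Giacomin and Khatib [9] proved big-jump asymptotics for a bivariate renewal process of finite mean.
- Critical pinning models and tied-down renewal processes are studied in Refs. [10,11]. For $\nu<1/2$, Theorem 2(a) below is a bridge counterpart of Sohier's limit [10].

Here both time and displacement are fixed, the number of runs is free, and the mean of a critical run may be infinite.

### 1.3 Outline and main results

All limits are along sequences with $t\to\infty$ and $y=x/t$ in a compact subset of $(0,\infty)$. Probabilistic statements refer to the conditioned process. Ranked sequences converge in the sense of finite-dimensional distributions.

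Let $m_j(\ell)=\int_0^\ell\tau^jk(\tau)\,\mathrm d\tau$, and set
$$a_N=\begin{cases}N^{1/\nu},&\nu<2,\\ \sqrt{N\log(e+N)},&\nu=2,\\ \sqrt N,&\nu>2,\end{cases}\qquad b_N=\begin{cases}0,&\nu<1,\\ Nm_1(N),&\nu=1,\\ N\mu,&\nu>1.\end{cases}$$
Let $S_N$ be a sum of $N$ independent variables of density $k$. Then $(S_N-b_N)/a_N$ converges to a stable law, whose density we call $f$. For $\nu<2$, its Lévy density is $c_0v^{-\nu-1}$ on $v>0$.

For $\nu<2$ and $f(z)>0$, let $J^z_1\ge J^z_2\ge\cdots>0$ be the jumps of the corresponding stable bridge from $0$ to $z$ in unit time. They sum to $z$ when $\nu<1$.

The position of $(x,t)$ in the phase diagram is measured by
$$n=\frac{q_c}2(y_+t-x)_+,\qquad w=t-b_n,\qquad \zeta=\begin{cases}t^\nu(y-y_+)/q_c,&\nu\le1/2,\\ \log(t/a_n),&1/2<\nu<1,\\ w/a_n,&\nu\ge1,\end{cases} \tag{6}$$
with $\zeta=+\infty$ if $\nu>1/2$ and $n=0$. Every sequence has a subsequence along which $\zeta$ converges in $[-\infty,+\infty]$. The following three theorems therefore cover all cases.

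**Theorem 1 (fluid region).** *If $\zeta\to-\infty$, then eventually $y<y_-$. With $q$ defined by $\Psi'(q)=y$,*
$$Z(x,t)\sim\frac{e^{t\Psi(q)-qx}}{\mu_q\sqrt{2\pi t\,\Psi''(q)}}. \tag{7}$$
*Moreover, $\tau_{(1)}/\sigma\to0$ in probability, where $\sigma^2=t\langle\tau^2\rangle_q/\mu_q=o(t^2)$.*

In the other two regions we write $Z=e^{(q_c^2-1)t-q_cx}H$. Define
$$K(u)=\mathcal G_{2A}(x-y_+A)\quad\text{at }A=t-u/q_c^2,$$
with $K(u)=0$ if $A\le0$. For $\nu\ge2$ and $y\le y_+$, put
$$H_{\rm G}=\frac1\mu\,\mathcal G_{t\Sigma_t}(x-y_-t),\qquad \Sigma_t=\frac{y_-}{q_c}+\frac{4(m_2(\sqrt t)-2\mu^2)}{q_c^2\mu^3}. \tag{8}$$
In all other cases put $H_{\rm G}=0$.

**Theorem 2 (critical windows).** *Suppose that $\zeta\to\zeta_0\in\mathbb R$.*

*(a) For $\nu\le1/2$, let*
$$F(v)=v^{-1/\nu}f(v^{-1/\nu})\exp\big(-\zeta_0v-\mathbf 1_{\{\nu=1/2\}}v^2/q_c^2\big).$$
*Then $H\sim K(0)\,t^{\nu-1}\int_0^\infty F$. The pair $(N/t^\nu,(\tau_{(i)}/t)_i)$ converges in law to $(v,(J^z_i/z)_i)$, where $v$ has density proportional to $F$ and $z=v^{-1/\nu}$.*

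*(b) For $1/2<\nu<2$, let $z=\lim w/a_n$. Then $H\sim q_cf(z)/(2a_n)$, $N/n\to1$ in probability, and $(\tau_{(i)}/a_n)_i$ converges in law to $(J^z_i)_i$.*

*(c) For $\nu\ge2$, $H\sim H_{\rm G}$ and $\tau_{(1)}/a_t\to0$ in probability.*

*In (a) and (b), $\Delta x_{(i)}/\tau_{(i)}\to y_+$ in probability for each $i$.*

For the condensed region, put $\bar y=\max(y,y_+)$ and
$$\mathcal B=K(0)+\int_0^\infty(2+u)K(u)\,\mathrm du,\qquad H_{\rm C}=(y_+/\bar y)^{2\nu+2}\,k(w)\,\mathcal B. \tag{9}$$
Deleting the longest run leaves a *background* $(m,j,\omega)$. Here $\omega$ is the ordered list of the remaining $m=N-1$ runs, and $j\in\{1,\dots,m+1\}$ is the index of the deleted run. Define a probability law on backgrounds by
$$\mathbb Q(m,j,\mathrm d\omega)=\mathcal B^{-1}K(U')\,P^{\otimes m}(\mathrm d\omega),\qquad U'=q_c^2\sum_{i\le m}(1-D_i)\tau_i. \tag{10}$$

**Theorem 3 (condensed region).** *If $\zeta\to+\infty$, then*
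$$H\sim H_{\rm C}+H_{\rm G},\qquad \mathbb P(\tau_{(1)}>w/2)\sim\frac{H_{\rm C}}{H_{\rm C}+H_{\rm G}}, \tag{11}$$
*and $\mathbb P(\epsilon a_t<\tau_{(1)}\le w/2)\to0$ for every $\epsilon>0$. Conditionally on $\tau_{(1)}>w/2$:*

- *the total variation distance between the law of the background and $\mathbb Q$ tends to zero;*
- *$\tau_{(1)}/w\to1$, $\tau_{(2)}/w\to0$ and $\Delta x_{(1)}/(\bar yw)\to1$ in probability;*
- *$\bar y^2(1-D_{(1)})\tau_{(1)}/4$ converges in law to a Gamma variable of shape $\nu+1$ and rate one.*

These theorems give the following explicit crossovers.

**Corollary 4.**

*(i) **Transition at $\nu=1/2$.** At $y=y_+$, $H\asymp t^{-1-|\nu-1/2|}$, and $\Delta x_{(1)}/x\to1$ in probability if and only if $\nu>1/2$. For $\nu<1/2$, $(\Delta x_{(i)}/x)_i$ converges to the Poisson–Dirichlet law $\mathrm{PD}(\nu,\nu)$.*

*(ii) **Saturation.** Let $\nu>1/2$ and $y=y_++\gamma/\sqrt t$, with $\gamma\in\mathbb R$ fixed. Then*
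$$H\sim\frac{c_0q_c^2}4\,t^{-\nu-1/2}\int_0^\infty v\,\mathcal G_2(v+\gamma)\,\mathrm dv,$$
*and the limit law of $2N/(q_c\sqrt t)$ has density proportional to $ve^{-(v+\gamma)^2/4}$ on $v>0$.*

*(iii) **Logarithmic coexistence.** Let $\nu=1$ and $y_+-y\sim2\alpha/(q_cc_0\log t)$. Then $\tau_{(1)}/t$ tends in probability to $1-\alpha$ if $0<\alpha<1$, and to $0$ if $\alpha>1$.*

*(iv) **Nucleation.** Let $\nu\ge2$ and $x=y_-t+\xi\sqrt{t\Sigma_t}$, where $\xi>0$ and, for a fixed $\gamma\in\mathbb R$,*
$$\xi^2=2\gamma+\begin{cases}(\nu-2)\log t+(\nu+1)\log\log t,&\nu>2,\\ 2\log\log t+3\log\log\log t,&\nu=2.\end{cases}$$
*Then $\mathbb P(\tau_{(1)}>w/2)\to\kappa_\nu e^\gamma/(1+\kappa_\nu e^\gamma)$. Here $\kappa_2=\sqrt\pi$, and for $\nu>2$,*
$$\kappa_\nu=\sqrt{2\pi}\,c_0\,\mu^{-1}\big(q_c\mu\sqrt{\Sigma_\infty}/2\big)^{-\nu}(\nu-2)^{-(\nu+1)/2}.$$

The value $1/2$ has a simple interpretation. At $y_+$, the Brownian noise can pay for about $\sqrt t$ switches. For $\nu<1$, that many critical runs last a time of order $t^{1/(2\nu)}$. They leave room for a single condensate exactly when $\nu>1/2$.

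Sec. 2 reduces the problem to one-dimensional sums through an exact scaling identity. Secs. 3–5 prove the results. The appendices contain the one-dimensional estimates. Constants $c,C>0$ may change from line to line, and $\asymp$ means that the ratio stays between two such constants. We pass to subsequences freely.

## 2 Mapping to a pinned renewal process

In Secs. 2.1 and 2.2 and in Lemma 6, either $q=q_c$, or $y<y_-$ and $\Psi'(q)=y$. By Eq. (4), $q$ stays away from zero.

### 2.1 Exact representation and scaling identity

Under $P_q$, the variable $E=\tau/V_q(D)$ is a standard exponential, independent of $D$. On histories with $N$ runs and total duration $t$, consider the measure
$$\mathsf M_{N,t}=\prod_{i\le N}W(\mathrm dD_i)\,e^{-E_i}\ \mathrm d\tau_1\cdots\mathrm d\tau_{N-1}.$$
Its mass is $p_N(t)=k_q^{*N}(t)\le1$. Put $U=\sum_iE_i=(1+\Psi)t-q^2A$. The unconditioned history has law $\sum_Ne^{U-t}\mathsf M_{N,t}$. Completing the square gives
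$$Z=e^{t\Psi-qx}\sum_NH_N[1],\qquad H_N[\Phi]=\mathsf M_{N,t}[K_q(U)\,\Phi], \tag{12}$$
where, with $A=((1+\Psi)t-u)/q^2$,
$$K_q(u)=\mathcal G_{2A}(x-2qA)=\frac{e^{-(u-u_*)^2/(q^2A)}}{\sqrt{4\pi A}},\qquad u_*=(1+\Psi)t-\frac{qx}2.$$
We write $H[\Phi]=\sum_NH_N[\Phi]$. The conditional expectation of $\Phi$ is $H[\Phi]/H[1]$.

Let $\Phi\ge0$ be a function of the durations, and let $\eta<1$. The substitution $\tau_i'=(1-\eta)\tau_i$ gives
$$\mathsf M_{N,t}[e^{\eta U}\Phi]=(1-\eta)^{1-N}p^\Phi_N(\eta),\qquad p^\Phi_N(\eta):=\mathsf M_{N,(1-\eta)t}\Big[\Phi\Big(\frac{\tau}{1-\eta}\Big)\Big]. \tag{13}$$
This is the key identity. The displacement constraint acts only through $U$, and Eq. (13) expresses the generating function of $U$ through durations alone. A related rescaling of Laplace variables appears in Appendix C of Ref. [1].

### 2.2 Localization of the number of runs

Let $n_q=\max(u_*,0)$ and $d=t/(\sqrt t+\max(-u_*,0))$, so that $c\le d\le\sqrt t$. For $q=q_c$ we have $n_q=n$. For $\Psi'(q)=y$ we have $n_q=t/\mu_q$.

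**Lemma 5.** *For $u\ge0$,*
$$K_q(u)\le CK_q(n_q)\,e^{-c|u-n_q|/d-c(u-n_q)^2/t}, \tag{14}$$
*and $K_q(u)\ge cK_q(n_q)$ on $[n_q,n_q+d]$. Set $\eta_N=c_1/d$ for $N<n_q$ and $\eta_N=-c_1/d$ otherwise, with $c_1>0$ small. Then*
$$H_N[\Phi]\le CK_q(n_q)\,e^{-c|N-n_q|/d}\,p_N^\Phi(\eta_N), \tag{15}$$
$$\sum_{N\ge n_q+\Delta}H_N[1]\le CK_q(n_q)\sqrt t\,e^{-c\Delta^2/t}\qquad(\sqrt t\le\Delta\le t). \tag{16}$$

*Proof.* If $u_*\ge0$, then $d=\sqrt t$ and $K_q(n_q)\asymp t^{-1/2}$. The bounds on $K_q$ are immediate where $A\ge x/(4q)$. For smaller $A$ we have $x-2qA\ge x/2$, so $A^{-1/2}$ times the square root of the exponential factor is at most $C/x$. This gives Eq. (14) there too.

If $u_*<0$, then $q=q_c$. For $q=q_c$ and any $y$, one has exactly
$$\frac{K(u)}{K(0)}=\sqrt{\frac tA}\,\exp\Big[\Big(1-\frac{y^2}{y_+^2}\Big)u-\frac{y^2}{y_+^2}\frac{u^2}{q_c^2A}\Big]. \tag{17}$$
Half of the quadratic term absorbs $\sqrt{t/A}$. The bounds follow from $y^2/y_+^2-1\asymp|u_*|/t$ and $u^2/t\ge2u/\sqrt t-1$.

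By Eq. (14), $K_q(U)\le CK_q(n_q)e^{\eta_N(U-n_q)}$. Since $\eta_N^2n_q=O(1)$,
$$e^{-\eta_Nn_q}(1-\eta_N)^{-N}\le Ce^{-c|N-n_q|/d}. \tag{18}$$
Eq. (13) now gives Eq. (15).

The quadratic term in Eq. (14) also gives $K_q(U)\le CK_q(n_q)e^{\eta(U-n_q)+C\eta^2t}$. Take $\eta=-c\Delta/t$ with $c$ small, apply Eq. (13) with $p_N\le1$, and sum the geometric series. This proves Eq. (16). ∎

### 2.3 Two transfer lemmas

The first lemma applies when the one-dimensional densities are flat on the scale $\sqrt t$.

**Lemma 6.** *Let $n_q\ge t^{1/2+\epsilon}$, $R\ge t^{-C}$ and $0\le\Phi\le1$. Suppose that:*

*(a) for all fixed $M$ and $\theta$, $p^\Phi_N(\theta/\sqrt t)/R$ tends to a constant $g$, independent of $\theta$, uniformly in $|N-n_q|\le M\sqrt t$;*

*(b) $p_N^\Phi(\eta_N)\le CR\,e^{o(1)|N-n_q|/\sqrt t}$ for $|N-n_q|\le\sqrt t\log^2t$.*

*Then $H[\Phi]=(g+o(1))\,qR/2$.*

*Proof.* Assume that $q$ and $y$ converge, and that $n_q/t\to\bar n$. Let $(N-n_q)/\sqrt t\to\alpha$. By Eq. (13), the image of $\Phi\,\mathsf M_{N,t}/R$ under $(U-N)/\sqrt t$ has generating function tending to $ge^{\bar n\theta^2/2}$. It therefore converges weakly to $g$ times a centered normal law of variance $\bar n\ge0$.

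Also, $\sqrt t\,K_q(n_q+v\sqrt t)\to\frac q2\mathcal G_{qy/4}(v)$, boundedly and locally uniformly. Hence
$$\sqrt t\,H_N[\Phi]/R\to g\,\tfrac q2\,\mathcal G_{\bar n+qy/4}(\alpha).$$
We sum over $N$ by dominated convergence, using Eq. (15) and (b). The terms outside the range of (b) are smaller than any power of $t$, by Eq. (15) and $p_N\le1$. ∎

The second lemma uses the smoothing effect of the Brownian noise.

**Lemma 7.** *Let $\mathcal E$ be an event of the history, and let $q$ stay in a compact subset of $(0,\infty)$. Suppose that for some constant $\Sigma>0$ and every real $\theta$,*
$$e^{-q'x}\,\mathbb E[e^{q'^2A};\mathcal E]\sim R\,e^{\Sigma\theta^2/2},\qquad q'=q+\theta/\sqrt t.$$
*Then $\mathbb E[\mathcal G_{2A}(x);\mathcal E]\sim R/\sqrt{2\pi t\Sigma}$.*

*Proof.* Weight the unconditioned process by $R^{-1}e^{q(X(t)-x)}\mathbf 1_{\mathcal E}$. By hypothesis, $(X(t)-x)/\sqrt t$ then converges weakly to a centered normal law of variance $\Sigma$.

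On $[-1,1]$, its density is a mixture of the functions $v\mapsto\sqrt t\,\mathcal G_{2A}(z)$, where $z=x+v\sqrt t-2qA$. Their derivatives are at most $Ct/\max(A,z^2)\le C$. The densities are thus equicontinuous, and so converge at $v=0$. This is the assertion. ∎

### 2.4 Estimates for sums of critical runs

Here $q=q_c$. Since $k$ is bounded, Gnedenko's local limit theorem for densities [12, Theorem 4.3.1] gives
$$\sup_z|a_Np_N(b_N+a_Nz)-f(z)|\to0,\qquad\text{and hence}\qquad \|p_N\|_\infty\le C/a_N. \tag{19}$$
Let $p_N(\cdot\,;\ell)$ be the density of $S_N$ on the event that all summands are at most $\ell$. Put $r_N=a_N\sqrt{\Lambda_N}$, where $\Lambda_N$ equals $1$ for $\nu<2$, $\log\log(16+N)$ for $\nu=2$, and $\log(e+N)$ for $\nu>2$.

The next three estimates are of a classical kind and use the truncation method of Fuk and Nagaev [4]. Appendix A proves them in the form we need.

**Lemma 8.** *Let $\nu<2$, $N\to\infty$ and $(t'-b_N)/a_N\to z$ with $f(z)>0$. Given $S_N=t'$, the ranked summands divided by $a_N$ converge in law to $(J_i^z)_i$.*

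**Lemma 9.** *There are $\delta_0\in(0,1/4)$ and $M_0$ such that, for any $w\ge M_0r_N$ and $t'\ge b_N+w/2$,*
$$p_N(t';2\delta_0w)\le C\,(Nw^{-\nu})^2/w.$$
*For $\nu<1$, the condition $w\ge M_0r_N$ can be dropped.*

**Lemma 10.** *Let $\nu\ge2$, $M>0$ and $v_t=m_2(\sqrt t)-\mu^2$. There is $\delta>0$ such that, for each $\epsilon>0$, uniformly in $\epsilon a_t\le\ell\le\delta r_t$ and $|\lambda|\le M\sqrt{\Lambda_t}/a_t$,*
$$\log\int_0^\ell e^{\lambda\tau}k(\tau)\,\mathrm d\tau=\lambda\mu+\tfrac12\lambda^2v_t+o(1/t). \tag{20}$$
*Let $\tilde p_N$ be the $N$-fold convolution of the probability density $\tilde k\propto e^{\lambda\tau}k\,\mathbf 1_{[0,\ell]}$, and suppose also that $\lambda a_t$ is bounded below. Then, for $N\asymp t$ and uniformly in $t'$,*
$$\tilde p_N(t')=\mathcal G_{Nv_t}(t'-N\mu-N\lambda v_t)+o(1/a_t). \tag{21}$$
*If moreover $\nu>2$ and $t'\sim t$, then $\sum_N\tilde p_N(t')\to1/\mu$.*

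## 3 The fluid region

We prove Theorem 1. Appendix B shows that $\zeta\to-\infty$ implies $y<y_-$ eventually and, for $\Psi'(q)=y$,
$$s\sigma\to\infty. \tag{22}$$
Since $V_q\le1/s$, we have $\mu_q\le1/s$, $\langle\tau^2\rangle_q\le2\mu_q/s$ and $\langle\tau^3\rangle_q\le3\langle\tau^2\rangle_q/s$. Thus $\sigma^2\le2t/s$, and
$$st\to\infty,\qquad \sigma=o(t),\qquad n_q\langle\tau^3\rangle_q/\sigma^3\to0. \tag{23}$$
We may assume that $\Psi''(q)$ converges in $(0,\infty]$.

### 3.1 Bounded curvature

Let $\rho(t)=\sum_Np_N(t)=e^{-t\Psi}\,\mathbb Ee^{q^2A}$. We use the tilted generator of Ref. [1], viewed as the self-adjoint operator $\mathcal H=q^2D-1+\Pi$ on $L^2(W)$, where $\Pi$ projects onto the constants. The Feynman–Kac formula gives $\rho(t)=(1,e^{t(\mathcal H-\Psi)}1)$.

The function $V_q$ is an eigenvector with eigenvalue $\Psi$, and its spectral weight is $1/\mu_q$. Since $\Pi$ has rank one, the rest of the spectrum lies in $(-\infty,\Psi-s]$. Hence $\rho-1/\mu_q$ is nonnegative and decreasing.

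The Laplace transform of $\rho$ is $\hat k_q/(1-\hat k_q)$. Expanding it at zero shows that the integral of $\rho-1/\mu_q$ is $\langle\tau^2\rangle_q/(2\mu_q^2)-1\le1/(s\mu_q)$. Therefore
$$1\le\mu_q\,\rho(t)\le1+\frac1{st},\qquad \int_0^t\rho\le\frac{t+1/s}{\mu_q}. \tag{24}$$

If $\Psi''(q)$ is bounded, Eq. (4) gives $\sigma^2=O(t\mu_q^2)$, and so $s\mu_q\sqrt t\to\infty$. Let $q'=q+O(t^{-1/2})$. Eq. (4) gives $|\mathrm ds/\mathrm dq|\le C/\mu_q$. Also, $\mu_{q'}\asymp\mu_q$ as long as $s(q')\in[s/2,2s]$. A continuity argument then yields $q'<q_c$ and $s(q')\sim s$.

It follows that $V_{q'}/V_q\to1$ uniformly. Hence $\mu_{q'}\sim\mu_q$ and $\Psi''(q')-\Psi''(q)\to0$. By Eq. (24) and Taylor's formula, Lemma 7 applies with $R=e^{t\Psi(q)-qx}/\mu_q$. This proves Eq. (7).

For the longest run, note that $K_q\le C\mu_qH[1]$. So $\mathbb P(\tau_{(1)}>\epsilon\sigma)$ is at most $C\mu_q$ times the mass, under $\sum_N\mathsf M_{N,t}$, of histories with a marked run of length $\tau>\epsilon\sigma$. The runs on its two sides have weight $(\delta_{\{0\}}+\rho)^{*2}(t-\tau)$.

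By Eq. (24), this weight is at most $Ct/\mu_q^2$ for $\tau\le t/2$, and its total mass on $[0,t]$ is at most $Ct^2/\mu_q^2$. Monotonicity gives $k_q(t/2)\le C\langle\tau^2\rangle_q/t^3$. Hence, by Eq. (23),
$$\mathbb P(\tau_{(1)}>\epsilon\sigma)\le Cn_qP_q(\tau>\epsilon\sigma)+C\sigma^2/t^2\to0.$$

### 3.2 Diverging curvature

Suppose that $\Psi''(q)\to\infty$. Then $s\to0$. The moment estimates of Appendix B show that $\nu>1/2$, $\langle\tau^2\rangle_q\asymp m_2(1/s)$ and $\mu_q\le Cm_1(t)$. In particular, $n_q\ge t^{1/2+\epsilon}$. By Eq. (4),
$$\sigma\gg\mu_q\sqrt t,\qquad t\Psi''(q)\sim\frac{4\sigma^2}{q^2\mu_q^2}.$$

For $N\sim n_q$, Eq. (23) is Lyapunov's condition for the sum of $N$ tilted durations, on the scale $\sigma$. Moreover, $k_q(\tau)=e^{-s\tau}k(q^2\tau/q_c^2)\ge k(\tau)/e$ for $\tau\le1/s$. Lemma 12 of Appendix A, with $\ell_0=1/s$, therefore gives
$$p_N(t')=\mathcal G_{\sigma^2}(t'-N\mu_q)+o(1/\sigma)$$
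uniformly in $t'$. Lemma 6 with $R=1/(\sqrt{2\pi}\,\sigma)$ and $g=1$ yields Eq. (7).

For $\Phi=\mathbf 1\{\tau_{(1)}>\epsilon\sigma\}$, we have $p_N^\Phi\le NP_q(\tau>\epsilon\sigma/2)\,\|p_{N-1}\|_\infty=o(1/\sigma)$. Lemma 6 with $g=0$ completes the proof of Theorem 1. ∎

## 4 Critical windows and fragmentation

From now on, the representation (12) is used with $q=q_c$. In this section, $\phi$ is a continuous function of finitely many coordinates with values in $[0,1]$.

### 4.1 Edge exponent $0<\nu\le1/2$

Since $t^\nu(1-y^2/y_+^2)\to-\zeta_0$, Eq. (17) gives
$$\frac{K(vt^\nu)}{K(0)}\to\exp\big(-\zeta_0v-\mathbf 1_{\{\nu=1/2\}}v^2/q_c^2\big)$$
locally uniformly. It also gives $K(u)\le CK(0)e^{Bu/t^\nu}$ for some $B>0$.

Let $N/t^\nu\to v>0$, $z=v^{-1/\nu}$ and $\Phi=\phi((\tau_{(i)}/t)_i)$. By Eqs. (13) and (19) and Lemma 8, for every real $\theta$,
$$t\,\mathsf M_{N,t}[e^{\theta U/t^\nu}\Phi]\to e^{\theta v}\,zf(z)\,\mathbb E\phi(J^z/z).$$
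Thus $U/t^\nu$ concentrates at $v$, with bounded exponential moments of every order. Therefore
$$t\,H_N[\Phi]/K(0)\to F(v)\,\mathbb E\phi(J^z/z). \tag{25}$$

It remains to dominate the sum over $N$. Eq. (13) gives $H_N[1]\le CK(0)e^{2BN/t^\nu}p_N(t')$, with $t'=t(1-Bt^{-\nu})$. For $N\le t^\nu$, Lemma 9 gives $p_N(t')\le Nk(2\delta_0t)+C/t\le C/t$.

For $N>t^\nu$, apply Eq. (19) to half of the summands and Markov's inequality to the others. Since $\langle e^{-\lambda\tau}\rangle\le e^{-c\lambda^\nu}$ for small $\lambda$, we obtain for each fixed $B'$
$$p_N(t')\le\frac Ct\,P(S_{\lfloor N/2\rfloor}\le t)\le\frac Ct\,\exp\big(B'-cB'^{\,\nu}N/t^\nu\big).$$
Taking $B'$ large gives $tH_N[1]/K(0)\le Ce^{-N/t^\nu}$ for all $N$. We can now sum Eq. (25) against bounded continuous functions of $N/t^\nu$. This proves Theorem 2(a).

The same bounds show that $U/t^\nu$ is tight. Hence $A/t\to1$ and $1-D_{(i)}\le U/(q_c^2\tau_{(i)})\to0$. Eq. (2) gives $\Delta x_{(i)}/\tau_{(i)}\to y_+$.

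### 4.2 Edge exponent $1/2<\nu<2$

Here $n$ is of order $t^\nu$, $t/\log t$ or $t$, according as $\nu<1$, $\nu=1$ or $\nu>1$. In each case $n$ and $a_n$ exceed $t^{1/2+\epsilon}$, and $f(z)>0$. For $N=n+O(\sqrt t)$ and $t'=t+O(\sqrt t)$, we thus have $(t'-b_N)/a_N\to z$.

Take $\Phi=\phi((\tau_{(i)}/a_n)_i)$. Eq. (19) and Lemma 8 verify the hypotheses of Lemma 6 with $R=f(z)/a_n$ and $g=\mathbb E\phi(J^z)$. Eq. (15) gives $N/n\to1$. This proves Theorem 2(b).

For the displacements, we may restrict to $2\le N\le2n$. Histories with $|U-n|>t^{2/3}$ are negligible by Eq. (14). Those with some $E_i>t^{1/4}$ have mass at most $\sum_{N\le2n}Ne^{-t^{1/4}}$, because $p_{N-1}\le1$, and are negligible too. Hence $x/A\to y_+$ and $D_{(i)}\to1$, and Eq. (2) applies. ∎

Theorem 2(c) is proved in Sec. 5.3.

## 5 The condensate and its nucleation

Write $H^{>\ell}$ and $H^{\le\ell}$ for the contributions to $H$ from $\tau_{(1)}>\ell$ and $\tau_{(1)}\le\ell$. If $\zeta\to+\infty$, then
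$$w\gg a_{n+d};\qquad w\ge t^{1/2+\epsilon}\ \text{ for }\nu<2;\qquad w\gg a_t\ \text{ for }\nu\ge2. \tag{26}$$
Indeed, for $\nu\le1/2$ we have $n=0$ and $d\ll t^\nu$. For $\nu>1/2$ we have $w\gg a_n$ and $a_d\ll t$, and either $w\ge t/2$ or $b_n\ge t/2$. In the latter case $n\ge ct/\log t$ if $\nu=1$, and $n\ge ct$ if $\nu>1$.

For $m=O(t)$, we also have $|b_m-b_n|\le C|m-n|$, with an extra factor $\log t$ when $\nu=1$.

### 5.1 Histories with a long run

**Proposition 11.** *One always has $H^{>\ell}\le Ct\,k(\ell)$. If $\zeta\to+\infty$ and $\delta\in(0,1)$ is fixed, then $H^{>\delta w}\sim H_{\rm C}$, and the three conditional statements of Theorem 3 hold given $\tau_{(1)}>\delta w$.*

*Proof.* Under $P^{\otimes m}$, $U'$ is a sum of $m$ standard exponentials. Hence
$$\sum_{m\ge0}(m+1)\,P^{\otimes m}(U'\in\mathrm du)=\delta_{\{0\}}(\mathrm du)+(2+u)\,\mathrm du. \tag{27}$$
So $\mathbb Q$ is a probability law, and Lemma 5 gives $\mathcal B\asymp K(n)\,d\,(n+d)\le Ct$.

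Let $\mathsf P_L$ be the law of $E$ given $\tau=L$. For $\eta<1$,
$$\int e^{\eta E}\,\mathsf P_L(\mathrm dE)=\frac{k((1-\eta)L)}{k(L)}\xrightarrow[L\to\infty]{}(1-\eta)^{-\nu-1}. \tag{28}$$
A background determines the length $L=t-S_m$ of the deleted run. Insert the test factor $e^{-\theta E}$ for this run, with $\theta\ge0$. The weight of the background in $H^{>\ell}$ is then exactly
$$\mathcal W_\theta=k(L)\,\mathbf 1\{L>\ell\vee\max_{i\le m}\tau_i\}\int e^{-\theta E}K(U'+E)\,\mathsf P_L(\mathrm dE)\ P^{\otimes m}(\mathrm d\omega).$$
By Eqs. (14) and (28), both $\mathcal W_\theta/(k(\ell)\mathcal B)$ and $\mathbb Q$ are bounded by a constant times
$$\mathcal R(m,j,\mathrm d\omega)=\frac{e^{-c|U'-n|/d}}{d(n+d)}\,P^{\otimes m}(\mathrm d\omega).$$
By Eq. (27), $\mathcal R$ has bounded mass. This proves the first claim.

Now let $\ell=\delta w$, so that $k(\ell)\le Ck(w)$. By Eqs. (27) and (18), the mass of $\mathcal R$ outside the set
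$$\{|U'-n|\le Md,\ |m-n|\le Md\}$$
tends to zero as $M\to\infty$, uniformly in $t$. On this set, Eq. (26) gives $a_m+|b_m-b_n|=o(w)$. Under $P^{\otimes m}$, the variables $(S_m-b_m)/a_m$ and $\max_i\tau_i/a_m$ are tight. Outside a further set of vanishing $\mathcal R$-mass, we therefore have $L\sim w$ and $\max_i\tau_i=o(w)$.

For $u=n+O(d)$, we have $A\sim ty/\bar y$ and
$$(\log K)'(u)=1-\frac{x^2}{y_+^2A^2}+\frac1{2q_c^2A}=1-\frac{\bar y^2}{y_+^2}+o(1).$$
Together with Eq. (28), this shows that
$$\frac{\mathcal W_\theta}{k(w)\,\mathcal B}-\Big(\frac{\bar y^2}{y_+^2}+\theta\Big)^{-\nu-1}\mathbb Q\ \to\ 0$$
in total variation. The case $\theta=0$ gives $H^{>\delta w}\sim H_{\rm C}$ and the law of the background. General $\theta$ gives the Gamma limit. In particular $D_{(1)}\to1$, and Eq. (2) gives $\Delta x_{(1)}\sim\bar yw$. ∎

### 5.2 Histories without a long run

Let $\zeta\to+\infty$, and suppose that either $\nu<2$, or $\nu\ge2$ and $w\gg r_t$.

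For $\nu<1$, Lemma 9 applies to every term of Eq. (15) with $\Phi=\mathbf 1\{\tau_{(1)}\le\delta_0w\}$.

For $\nu\ge1$, we can choose $\Delta\le t$ such that
$$\Delta\gg\sqrt{t\log t},\qquad b_{n+\Delta}-b_n=o(w),\qquad r_{n+\Delta}=o(w).$$
For $\nu<2$, take $\Delta=\sqrt t\log t$. For $\nu\ge2$, take any $\Delta$ with $\sqrt{t\log t}\ll\Delta\ll w$. The terms $N>n+\Delta$ are negligible by Eq. (16), since $H_{\rm C}\ge cK(n)t^{-\nu-1}$. Lemma 9 applies to the other terms, because $(1-\eta_N)t\ge t-\sqrt t\ge b_N+w/2$.

In both cases, summing Eq. (15) gives
$$H^{\le\delta_0w}\le CK(n)\,d\,(n+d)^2w^{-2\nu-1}+o(H_{\rm C})=o(H_{\rm C}),$$
since $(n+d)w^{-\nu}\to0$.

Also $H_{\rm G}=o(H_{\rm C})$. To see this, note that for $\nu\ge2$ and $y\le y_+$,
$$w=\tfrac12q_c\mu\,(x-y_-t), \tag{29}$$
so $H_{\rm G}\le Ca_t^{-1}e^{-cw^2/a_t^2}$. If $w>t/2$, this is smaller than any power of $t$. Otherwise $H_{\rm C}\ge ca_t^{-1}(w/a_t)^{-\nu-1}e^{-C\Lambda_t}$, while $w^2/a_t^2\gg\Lambda_t$.

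With Proposition 11, this proves Theorem 3 in the present cases.

### 5.3 The Gaussian contribution for $\nu\ge2$

It remains to treat $\nu\ge2$ with $-Ca_t\le w\le Cr_t$. We claim that there is $\delta>0$ such that, for each $\epsilon>0$,
$$H^{\le\ell}\sim H_{\rm G}\qquad\text{whenever }\epsilon a_t\le\ell\le\delta r_t. \tag{30}$$

**Case $\nu=2$.** Take $\lambda=w/(nv_t)$, so that $\lambda\sqrt t\to0$. For $N\sim n$ and $\ell'\sim\ell$, exponential tilting and Eq. (20) give
$$p_N(t';\ell')=\exp\Big[-\frac{w^2}{2nv_t}+O\big(|\lambda|(|N-n|+|t'-t|)\big)+o(1)\Big]\,\tilde p_N(t').$$
By Eq. (21), Lemma 6 applies with $R=\mathcal G_{nv_t}(w)$ and $g=1$.

Now $nv_t=(q_c\mu/2)^2\,t\Sigma_t\,(1+O(1/\log t))$ and $w^2/a_t^2=O(\log\log t)$. By Eq. (29), $q_cR/2\sim H_{\rm G}$.

**Case $\nu>2$.** We apply Lemma 7 to $\mathcal E=\{\tau_{(1)}\le\ell\}$. Put
$$q'=q_c+h,\qquad h=\frac{y-y_-}{\Sigma_t}+\frac\theta{\sqrt t},\qquad \eta=1-\frac{q'^2}{q_c^2},\qquad t'=(1-\eta)t.$$
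Choose $\lambda$ so that $\int_0^{(1-\eta)\ell}e^{\lambda\tau}k=1-\eta$. By Eq. (20), this $\lambda$ lies in the range of Lemma 10, and
$$-\lambda(1-\eta)=\frac\eta\mu+\frac{v_t-\mu^2}{2\mu^3}\,\eta^2+o(1/t).$$
The scaling identity (13) gives
$$\mathbb E[e^{q'^2A};\mathcal E]=e^{(q'^2-1)t}\sum_N\mathsf M_{N,t}[e^{\eta U};\mathcal E]=(1-\eta)\,e^{(q'^2-1)t-\lambda t'}\sum_N\tilde p_N(t').$$
The last sum tends to $1/\mu$. Substituting $\eta=-2h/q_c-h^2/q_c^2$, the exponent becomes
$$t\big(q_c^2-1+y_-h+\tfrac12\Sigma_th^2\big)+o(1).$$
So Lemma 7 holds with $\Sigma=\Sigma_\infty$ and
$$R=\mu^{-1}\exp\big[(q_c^2-1)t-q_cx-t(y-y_-)^2/(2\Sigma_t)\big].$$
This proves Eq. (30).

**Conclusion.** If $\zeta$ is bounded, take $\ell=\epsilon a_t$. Then $H_{\rm G}\asymp1/a_t$, while Proposition 11 gives $H^{>\ell}=O(ta_t^{-\nu-1})=o(1/a_t)$. This proves Theorem 2(c).

If $\zeta\to+\infty$, take $\ell=\delta'w$ with $\delta'$ small. Eq. (30) and Proposition 11 give Eq. (11). Since $H^{\le\epsilon a_t}\sim H_{\rm G}$ and $H^{>w/2}\sim H_{\rm C}$, the intermediate values of $\tau_{(1)}$ have vanishing probability. This completes the proof of Theorem 3. ∎

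### 5.4 Explicit crossover laws

We now prove Corollary 4.

For (ii), Theorem 3 applies with $w\sim t$, and $H_{\rm G}$ is negligible. With $u=q_cv\sqrt t/2$, we have $\sqrt t\,K(u)\to\mathcal G_2(v+\gamma)$, and Eq. (14) provides domination. This evaluates $\mathcal B$ and, through Eq. (27), the limit law of $U'/\sqrt t$ under $\mathbb Q$. The bound $\mathbb Q\le C\mathcal R$ and the law of large numbers give $m/U'\to1$.

In (i), the case $\nu>1/2$ follows from (ii) and Theorem 3. The case $\nu\le1/2$ follows from Theorem 2(a), with $K(0)=(4\pi t)^{-1/2}$. For $\nu<1/2$ and $\zeta_0=0$, the variable $z$ has density proportional to $z^{-\nu}f(z)$. Weighting a $\nu$-stable subordinator by its total mass to the power $-\theta$ gives its normalized ranked jumps the law $\mathrm{PD}(\nu,\theta)$ [13]. Here $\theta=\nu$.

In (iii), $b_n\sim\alpha t$ and $a_n=o(t)$. Thus Theorem 3 applies for $\alpha<1$, and Theorem 1 for $\alpha>1$.

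In (iv), $\mathcal B\sim q_ct/(2\mu)$. By Eq. (29),
$$\frac{H_{\rm C}}{H_{\rm G}}\sim\frac{\sqrt{2\pi}\,c_0t}{\mu}\Big(\frac{q_c\mu}2\sqrt{t\Sigma_t}\Big)^{-\nu}\xi^{-\nu-1}e^{\xi^2/2}.$$
This tends to $\kappa_\nu e^\gamma$, where for $\nu=2$ we use $m_2(\sqrt t)\sim\frac12c_0\log t$. ∎

**Fixed velocities.** For fixed $y\in(y_-,y_+)$, one has $\mathcal B\sim q_cn/2$. For fixed $y>y_+$, one has $\mathcal B\sim K(0)(1-y_+^2/y^2)^{-2}$. Eqs. (7) and (9) then reduce to the three endpoint prefactors of Ref. [1].

For fixed $y>y_+$, the $\mathbb Q$-probability of each pair $(m,j)$ tends to $(1-y_+^2/y^2)^2(y_+/y)^{2m}$. This reproduces the saturated-phase masses found there.

## 6 Conclusion and outlook

Under the edge condition (1), we have determined the endpoint density up to a factor $1+o(1)$, for velocities varying arbitrarily in compact subsets of $(0,\infty)$. The condensate forms from many macroscopic fragments for $\nu<1$, and from many submacroscopic runs for $1\le\nu<2$. For $\nu\ge2$, it nucleates against a Gaussian background. The exponent $\nu=1/2$ decides whether its formation is complete at $y_+$.

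The theorems give no convergence rates, and they do not address the finite-size spectrum at the Baik–Ben Arous–Péché transition discussed in Ref. [1]. The identity (13) relies on exponential waiting times. It would be interesting to know whether the same windows occur for other switching laws.

## Appendix A: Sums of critical runs

### A.1 Proof of Lemma 8

Given $S_N=t'$, the $j$-point correlation function of the rescaled summands is
$$\frac{N!\,a_N^j}{(N-j)!}\prod_{i\le j}k(a_Nv_i)\,\frac{p_{N-j}(t'-a_N\sum_iv_i)}{p_N(t')}.$$
By Eqs. (5) and (19), it converges to
$$\prod_{i\le j}c_0v_i^{-\nu-1}\ \frac{f(z-\sum_iv_i)}{f(z)}.$$
By the Mecke formula, this is the correlation function of the jumps of the bridge. For large $N$, both expressions are at most $C^j\prod_iv_i^{-\nu-1}$. Hence the factorial moments of counts on $[\epsilon,\infty)$ converge and determine their limit law. Convergence of the ranked points follows. ∎

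### A.2 Proof of Lemma 9

Put $\beta=Nw^{-\nu}$, $B=8(2+1/\nu)$, $\delta_0=1/(4B)$, $\ell=2\delta_0w$ and $\lambda=(B/w)\log(1/\beta)$. For $N=1$ the density vanishes, so let $N\ge2$. Below, $o(\cdot)$ refers to $w/r_N\to\infty$. In this limit $\beta\to0$ and $1/\lambda\le w$. Splitting at $\tau=1/\lambda$ gives
$$\log\int_0^\ell e^{\lambda\tau}k\le\lambda m_1(w)+\lambda^2m_2(w)+Ce^{\lambda\ell}\lambda^\nu.$$
We bound the three terms for $1\le m\le N$ summands.

- We have $m\,m_1(w)\le b_m+o(w)$. The excess is at most $C\beta w$ for $\nu<1$, $Cm\log(w/m)$ for $\nu=1$, and zero for $\nu>1$.
- We have $N\lambda m_2(w)=o(w)$. Its ratio to $w$ is $O(\beta\log(1/\beta))$ for $\nu<2$, $O(Nw^{-2}\log w\,\log(w^2/N))$ for $\nu=2$, and $O(Nw^{-2}\log w)$ for $\nu>2$.
- We have $Ne^{\lambda\ell}\lambda^\nu=\beta^{1/2}(B\log(1/\beta))^\nu\to0$.

For $M_0$ large, Markov's inequality thus gives
$$P\big(S_m\ge b_m+w/4,\ \max_i\tau_i\le\ell\big)\le e^{-\lambda w/8}=\beta^{2+1/\nu}.$$
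Split the $N$ summands into two halves, of sizes $m$ and $m'$. Since $b_m+b_{m'}\le b_N$, one half exceeds its centering by at least $w/4$. Bound the density of the other half by Eq. (19). This gives $p_N(t';\ell)\le C\beta^{2+1/\nu}/a_N\le C\beta^2/w$.

If $\nu<1$ and $w<M_0a_N$, the claim follows directly from Eq. (19). ∎

### A.3 A local theorem for varying densities

**Lemma 12.** *Let $\tilde k$ be a sequence of uniformly bounded probability densities converging pointwise to $k$, with $\tilde k\ge ck$ on $[0,\ell_0]$ and $\ell_0\to\infty$. Let $N\to\infty$, $\ell_0\le C\sigma$ and $\sigma^2\le CNm_2(\ell_0)$. Suppose that the sum of $N$ independent variables of density $\tilde k$, suitably centered and divided by $\sigma$, converges in law to a standard normal. Then its density converges uniformly.*

*Proof.* Let $\varphi$ be the characteristic function of $\tilde k$, and put $\alpha=\min(\nu,1)$. We have
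$$1-|\varphi(\theta)|^2=\iint\big(1-\cos\theta(\tau-\tau')\big)\,\tilde k(\tau)\tilde k(\tau')\,\mathrm d\tau\,\mathrm d\tau'.$$
Restrict the integral to $\tau'\le1$ and $2\le\tau\le\ell_0\wedge|\theta|^{-1}$. This gives
$$1-|\varphi(\theta)|^2\ge c\,\theta^2m_2(\ell_0\wedge|\theta|^{-1}),\qquad|\theta|\le1/4. \tag{31}$$
By Eq. (5), $m_2(\ell')\ge c(\ell'/\ell)^{2-\alpha}m_2(\ell)$ for $1\le\ell'\le\ell$. Hence $|\varphi(\theta)|^N\le\exp(-c|\sigma\theta|^\alpha)$ for $1/\sigma\le|\theta|\le1/4$.

For $|\theta|\ge1/4$, we have $|\varphi|\le1-c$, since $\tilde k\to k$ in $L^1$. Plancherel's theorem gives $\int|\varphi|^2\le C$. The hypotheses also imply $\sigma\le CN^{1/\alpha}$. These frequencies therefore contribute $O(\sigma(1-c)^N)=o(1)$ to the rescaled density. Fourier inversion and dominated convergence finish the proof. ∎

### A.4 Proof of Lemma 10

Let $\nu'=\min(\nu,5/2)$, so that $ta_t^{-\nu'}\le Ce^{-c\Lambda_t}$. Note that $|\lambda|\ell\le M\delta\Lambda_t$. The difference between $\int_0^\ell e^{\lambda\tau}k$ and $1+\lambda\mu+\lambda^2m_2(\sqrt t)/2$ is at most
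$$C\big(\ell^{-\nu}+|\lambda|\ell^{1-\nu}+\lambda^2|m_2(\ell)-m_2(\sqrt t)|+|\lambda|^3e^{|\lambda|\ell}\ell^{3-\nu'}\big)=O\big(\Lambda_t^2\,e^{M\delta\Lambda_t}a_t^{-\nu'}\big).$$
This is $o(1/t)$ for small $\delta$. Taking logarithms gives Eq. (20).

Apply Eq. (20), with $2M$ in place of $M$, at $\lambda$ and at $\lambda+\theta/\sqrt{Nv_t}$. This gives the central limit theorem with the centering and variance of Eq. (21).

For small $\delta$, $\tilde k$ is uniformly bounded. Indeed, $e^{\lambda\tau}k\le e$ for $\tau\le1/|\lambda|$, and $e^{\lambda\tau}k\le Ce^{M\delta\Lambda_t}|\lambda|^{\nu+1}$ for $1/|\lambda|<\tau\le\ell$. Lemma 12 with $\ell_0=\epsilon a_t$ now gives Eq. (21).

Let $\nu>2$. The same splitting shows that $\tilde k$ has bounded variance for small $\delta$. Eq. (31) and Fourier inversion give $\|\tilde p_N\|_\infty\le C/\sqrt N$ for all $N$. Let $\tilde\mu\to\mu$ be the mean of $\tilde k$. Splitting the sum into halves and using Chebyshev's inequality gives
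$$\tilde p_N(t')\le C\sqrt N/(t'-N\tilde\mu)^2,\qquad N\ge2,$$
while $\tilde p_1(t')=0$. The terms with $|t'-N\tilde\mu|>L\sqrt t$ thus sum to $O(1/L)+o(1)$. By Eq. (21), the other terms form a Riemann sum whose limit tends to $1/\mu$ as $L\to\infty$. ∎

## Appendix B: Location of the fluid region

If $\zeta\to-\infty$, Eq. (6) gives $y<y_+=y_-$ eventually for $\nu\le1$. For $\nu>1$ it gives $w<0$, which again means $y<y_-$. Let $\Psi'(q)=y$ and $\hat s=sq_c^2/q^2$.

From $k_q(\tau)=e^{-s\tau}k(q^2\tau/q_c^2)$ and $\int k_q=1$, we obtain
$$1-\frac{q^2}{q_c^2}=\int(1-e^{-\hat s\tau})k\,\mathrm d\tau,\qquad \langle\tau^j\rangle_q=\Big(\frac{q_c}q\Big)^{2j+2}\int\tau^je^{-\hat s\tau}k\,\mathrm d\tau.$$
As $s\to0$, Eq. (5) gives $q_c-q\asymp sm_1(1/s)$ and $\langle\tau^j\rangle_q\asymp m_j(1/s)$ for $j=1,2$. For $\nu<1$, this yields $\langle\tau^2\rangle_q/\mu_q^3\asymp s^{1-2\nu}$. So $\Psi''$ is bounded when $\nu\le1/2$.

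To prove Eq. (22), suppose that $s\sigma=O(1)$ along a subsequence. Then $s\to0$, since $\sigma^2\ge t$. We show that $\zeta$ is bounded below, which is a contradiction. By Eq. (4),
$$y_+-y=2(q_c-q)+\frac2q\Big(\frac1{\mu_q}-s\Big). \tag{32}$$

**Case $\nu<1$.** Here $s^2\sigma^2\asymp st$, so $s=O(1/t)$. Eq. (32) gives $y_+-y=O(t^{-\nu}+t^{\nu-1})$. For $\nu\le1/2$ this is $O(t^{-\nu})$, and for $\nu>1/2$ it gives $n=O(t^\nu)$. In both cases $\zeta\ge-C$.

**Case $\nu=1$.** Here $\mu_q=m_1(1/s)+O(1)\asymp\log(1/s)$ and $s^2\sigma^2\asymp st/\mu_q$. So $t/\mu_q=O(1/s)$ and $s=O(\log t/t)$. Eq. (32) gives $n=t/\mu_q+O(\log^2t)$.

A negative $\zeta$ requires $n\ge ct/\log t$. Then $t/n=\mu_q+o(1)$ and $n=O(1/s)$. Hence $\zeta=t/n-m_1(n)\ge-C$.

**Case $\nu>1$.** Here $|\mu-\mu_q|=O(sm_2(1/s))$, so Eq. (32) gives $y_--y=O(sm_2(1/s))$. Since $s^2\sigma^2\asymp ts^2m_2(1/s)$ and $a_t^2\asymp tm_2(a_t)$, we have $s=O(1/a_t)$. Therefore $t(y_--y)=O(a_t)$, and $\zeta\ge-C$. ∎
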